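# A short proof of Ye's bound for quadratic maximization with convex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye bounded the expected quality of a randomized algorithm for maximizing a positive semidefinite quadratic form over a bounded region $\|A_ix+b_i\|^2\le 1$, $i=1,\dots,m$, where $\gamma=\max_i\|b_i\|<1$. We give a short proof of his theorem from a count of pairings and the inequalities of Jensen and Cauchy–Schwarz. The proof uses no tail estimate and does not diagonalize the objective. For the unchanged algorithm it gives the ratio $(1-\gamma)^2/(4\ln(4m))$, which removes the dimension and the constraint ranks from Ye's bound. The same lemmas give his results for general quadratic objectives.

**Key words.** Quadratic programming, semidefinite relaxation, randomized rounding

## 1 Introduction

We study the problem

$$
\text{(QP)}\qquad
\begin{array}{rll}
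\bar q:= & \text{Maximize} & q(x):=x^TCx\\
& \text{Subject to} & \|A_ix+b_i\|^2\le 1,\quad i=1,\dots,m,
\end{array}
$$

with symmetric $C\in\Re^{n\times n}$, $A_i\in\Re^{r_i\times n}$ and $b_i\in\Re^{r_i}$. Throughout, the feasible region is bounded and

$$\gamma:=\max_i\|b_i\|<1 .$$

Except in Section 6, $C$ is positive semidefinite. We write $\bar r=\max_i r_i$, and $\bar p\ge\bar q$ for the value of the semidefinite relaxation.

The earlier results closest to ours are the following.

- For $b_i=0$ and any symmetric $C$, Nemirovski, Roos and Terlaky [5] obtain the ratio $1/(2\ln(2m^2))$ and show that its order is sharp. They diagonalize the objective so that it is constant on sign vectors, and control the constraints by a tail estimate. For the same problem, Hazan and Kale [2] give a short analysis with ratio $1/O(\log(mn))$. Juditsky and Nemirovski [4] extend the logarithmic bound to a larger class of centrally symmetric sets.

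- For nonzero $b_i$ and $C\succeq0$, Ye [8, Theorem 2] generates a feasible random point $\tilde x$ with
$$
\mathrm E\,q(\tilde x)\ \ge\ \frac{(1-\gamma)^2}{4\ln(4mn\bar r)}\,\bar p. \tag{1}
$$
His proof estimates the root of a quadratic equation in two cases and imports the tail estimate of [5]. It then splits the expectation over a good and a bad event, and bounds the objective on the bad event by its worst-case value.

- For nonzero $b_i$ and a general quadratic objective, Tseng [6] obtains the ratio $(1-\gamma)^2/(\sqrt m+\gamma)^2$. Hsia, Wang and Xu [3] improve its denominator to $O(\sqrt m)$. They also replace $n$ and $\bar r$ in (1) by quantities of size $O(\sqrt m)$, after first computing a low-rank solution of the relaxation. They note that the argument of [8] actually gives $n+1$ in place of $n$.

In this paper we prove (1), for Ye's own algorithm and any optimal solution of the relaxation, with $\ln(4m)$ in place of $\ln(4mn\bar r)$.

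The difficulty is that the objective value of the random point is correlated with the factor by which the point must be shrunk. In [5] the correlation is removed by a change of basis, and in [8] it is handled by truncation. We instead use the objective value as a probability density. Under this density the largest constraint value still has logarithmic mean, and Cauchy–Schwarz finishes the proof.

Sections 2 and 3 recall the algorithm, and Section 4 contains the whole analysis. Sections 5 and 6 are applications and are not needed for (1).

## 2 Positive Semi-Definite Relaxation

Put

$$
Q=\begin{pmatrix}0&0\\0&C\end{pmatrix},\qquad
Q_i=\begin{pmatrix}b_i&A_i\end{pmatrix}^T\begin{pmatrix}b_i&A_i\end{pmatrix},\qquad
I_1=\mathrm{diag}(1,0,\dots,0).
$$

Then $q(x)=(1;x)^TQ(1;x)$ and $\|A_ix+b_i\|^2=(1;x)^TQ_i(1;x)$. With $\langle\cdot,\cdot\rangle$ the trace inner product, the relaxation is

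$$
\text{(SDP)}\qquad
\begin{array}{rll}
\bar p:= & \text{Maximize} & \langle Q,X\rangle\\
& \text{Subject to} & \langle I_1,X\rangle=1,\quad X\succeq0,\\
&& \langle Q_i,X\rangle\le1,\quad i=1,\dots,m.
\end{array}
$$

Each feasible $x$ gives a feasible matrix $(1;x)(1;x)^T$ of the same value. Since (QP) has a bounded feasible region, the $A_i$ have no common nonzero null vector. Hence $I_1+\sum_iQ_i$ is positive definite, and the feasible set of (SDP) is compact. This gives the following standard facts.

**Proposition 1** *(SDP) has an optimal solution, and $\bar p\ge\bar q\ge0$.* ■

## 3 Rank Reduction

Ye's procedure starts from an optimal solution $\bar X$ and a factorization $\bar X=LL^T$ with $L$ lower triangular. Draw $\xi$ uniformly from $\{-1,1\}^{n+1}$ and put $v=L\xi$. Since $\bar X_{11}=1$, we have $v_1=\pm1$. Define $\hat x$ by $(1;\hat x)=v/v_1$, and return

$$
\tilde x=\hat\alpha\hat x,\qquad
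\hat\alpha=\max\{\alpha\in[0,1]:\ \alpha\hat x\text{ is feasible for (QP)}\}.
$$

In [8] this same number $\hat\alpha$ is computed by solving a quadratic equation for each violated constraint. The point $\tilde x$ is feasible by definition.

Call a random variable a *sum of squares* if it is a finite sum of terms $(a^T\xi)^2$ with fixed vectors $a$. We have $(1;\hat x)(1;\hat x)^T=L\xi\xi^TL^T$, whose mean is $\bar X$. Also, if $P=R^TR$, then $(1;\hat x)^TP(1;\hat x)=\|RL\xi\|^2$. We record this as follows.

**Proposition 2** *For symmetric $P$, the variable $(1;\hat x)^TP(1;\hat x)$ has mean $\langle P,\bar X\rangle$. It is a sum of squares if $P\succeq0$.* ■

From now on, let

$$
Y_i=\|A_i\hat x+b_i\|^2,\qquad M=1+\max_iY_i .
$$

Each $Y_i$ is a sum of squares with $\mathrm E\,Y_i\le1$.

## 4 Approximation Analysis

The first lemma is the classical pairing count behind Khintchine's inequality. Recall that $2k$ objects can be split into pairs in $(2k-1)!!=1\cdot3\cdots(2k-1)$ ways.

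**Lemma 1** *If $Z_1,\dots,Z_k$ are sums of squares, then*
$$\mathrm E(Z_1\cdots Z_k)\le(2k-1)!!\ \mathrm E Z_1\cdots\mathrm E Z_k .$$

**Proof.** The mean of $\xi_{j_1}\cdots\xi_{j_{2k}}$ is $1$ if the $2k$ positions can be split into pairs carrying equal indices, and is $0$ otherwise. Summing over all pairings $\pi$ and using Cauchy–Schwarz, we get, for any vectors $a_1,\dots,a_{2k}$,

$$
\mathrm E\prod_{s=1}^{2k}a_s^T\xi\ \le\ \sum_\pi\prod_{\{s,t\}\in\pi}\sum_j|a_{sj}a_{tj}|\ \le\ (2k-1)!!\prod_{s=1}^{2k}\|a_s\| .
$$

Since $\mathrm E(a^T\xi)^2=\|a\|^2$, this proves the claim when each $Z_s$ is a single square. Both sides of the claim are additive in each $Z_s$, so it holds in general. ■

**Lemma 2** *If $W$ is a sum of squares, then $\mathrm E(WM)\le4\ln(4m)\,\mathrm E W$.*

**Proof.** The case $W=0$ is trivial, so scale $W$ to have mean $1$. It is then a probability density. By Jensen's inequality for this density, and Lemma 1,

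$$
e^{\mathrm E(WM)/4}\ \le\ \mathrm E\big(We^{M/4}\big)
\ \le\ e^{1/4}\sum_{i=1}^m\sum_{k\ge0}\frac{\mathrm E(WY_i^k)}{4^k\,k!}
\ \le\ e^{1/4}\,m\sum_{k\ge0}\frac{(2k+1)!!}{4^k\,k!}.
$$

The last sum is the binomial series for $(1-\frac12)^{-3/2}=2\sqrt2$. As $e^{1/4}<\sqrt2$, the right side is less than $4m$. ■

The main theorem, which contains (1), now follows.

**Theorem 1** *Let $C\succeq0$ and $\gamma<1$. Then $\tilde x$ is always feasible for (QP), and*
$$
\mathrm E\,q(\tilde x)\ \ge\ \frac{(1-\gamma)^2}{4\ln(4m)}\,\bar p\ \ge\ \frac{(1-\gamma)^2}{4\ln(4m)}\,\bar q .
$$

**Proof.** The number $\alpha=(1-\gamma)/\sqrt M$ lies in $(0,1]$, and for every $i$

$$
\|\alpha A_i\hat x+b_i\|=\|\alpha(A_i\hat x+b_i)+(1-\alpha)b_i\|\le\alpha\sqrt M+\gamma=1 .
$$

Thus $\hat\alpha\ge\alpha$. By Proposition 2, $W=q(\hat x)$ is a sum of squares with mean $\bar p$, which we may assume positive. By Cauchy–Schwarz and Lemma 2,

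$$
\frac{\mathrm E\,q(\tilde x)}{(1-\gamma)^2}\ \ge\ \mathrm E\,\frac WM\ \ge\ \frac{(\mathrm E W)^2}{\mathrm E(WM)}\ \ge\ \frac{\bar p}{4\ln(4m)} .\qquad ■
$$

The individual tools are known. The triangle-inequality estimate of the step length is the one used in [6] and [3]. For $W=1$, Lemma 2 is the usual bound on an expected maximum by exponential moments. Cory-Wright and Pauphilet [1] use Cauchy–Schwarz and moment bounds to estimate the expected value of a rounded solution under orthogonality constraints. What shortens the proof here is carrying the objective as a weight through Lemma 2.

## 5 Linear inequality constraints

Suppose the feasible region is a bounded polytope

$$-l_i\le a_i^Tx\le u_i,\quad i=1,\dots,m,\qquad l_i,u_i>0 .$$

As in [8], write the $i$th constraint as

$$\left(\frac{2a_i^Tx+l_i-u_i}{l_i+u_i}\right)^2\le1 .$$

Then $1-\gamma=2\kappa$, where $\kappa=\min_i\big(\min\{l_i,u_i\}/(l_i+u_i)\big)$, and Theorem 1 applies.

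**Corollary 1** *For such a polytope and $C\succeq0$, we have $\mathrm E\,q(\tilde x)\ge\kappa^2\bar q/\ln(4m)$.* ■

For the $N\times N$ assignment polytope, $N\ge2$, take coordinates on its affine hull with the origin at the barycenter. There are $m=N^2$ constraints, with $l_i=1/N$ and $u_i=1-1/N$, so $\kappa=1/N$.

**Corollary 2** *On the assignment polytope, if the objective is a positive semidefinite quadratic form in the displacement from the barycenter, then*
$$\mathrm E\,q(\tilde x)\ge\frac{\bar q}{N^2\ln(4N^2)} .\qquad ■$$

The corresponding denominator in [8, Corollary 3] is $N^2\ln(4N^4)$.

## 6 Linear term in the objective function

Now let $q(x)=x^TCx+2c^Tx$, with $C$ any symmetric matrix, and use

$$Q=\begin{pmatrix}0&c^T\\c&C\end{pmatrix}$$

in (SDP). Define $\hat x$, $Y_i$ and $M$ as before. The two propositions and the two lemmas remain valid, and $\mathrm E\,q(\hat x)=\bar p$.

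Following [8], we shrink both $\hat x$ and $-\hat x$. Since $\|A_i\hat x\|\le\sqrt M+1$ for all $i$,

$$
\pm\alpha\hat x\ \text{ are both feasible whenever }\ 0\le\alpha\le\alpha_0:=\frac{1-\gamma}{\sqrt M+1}. \tag{2}
$$

Choose the sign $\sigma$ so that $\sigma c^T\hat x\ge0$. Then

$$
q(\sigma\alpha\hat x)=\alpha^2\hat x^TC\hat x+2\alpha|c^T\hat x|\ \ge\ \alpha^2q(\hat x),\qquad 0\le\alpha\le1. \tag{3}
$$

We first treat a step length fixed in advance. The choice $\tau=\sqrt{2\ln(4mn\bar r)}$ below gives [8, Theorem 3].

**Theorem 2** *Let $\tau>0$ and $\alpha=(1-\gamma)/(\tau+2)$. The better of the points $\pm\alpha\hat x$ has expected value at least $\alpha^2\bar p$, and is feasible with probability at least $1-2me^{-\tau^2/2}$.*

**Proof.** The bound on the value follows from (3). Lemma 1 gives

$$\mathrm E\cosh(\tau\sqrt{Y_i})\le1+\sum_{k\ge1}\frac{(2k-1)!!\,\tau^{2k}}{(2k)!}=e^{\tau^2/2}.$$

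By Markov's inequality, $\Pr(Y_i>\tau^2)\le e^{\tau^2/2}/\cosh(\tau^2)\le2e^{-\tau^2/2}$. If every $Y_i\le\tau^2$, then $\sqrt M\le\tau+1$ and (2) applies. ■

Next, let $\hat\alpha^\pm$ be the largest $\alpha\in[0,1]$ for which $\pm\alpha\hat x$ is feasible. Let $\tilde x$ be the better of $\hat\alpha^+\hat x$ and $-\hat\alpha^-\hat x$. Write $\underline p$ for the minimum of $\langle Q,X\rangle$ over the feasible set of (SDP).

**Theorem 3** *The point $\tilde x$ is always feasible, and*
$$
\mathrm E\,q(\tilde x)-\underline p\ \ge\ \rho\,(\bar p-\underline p),\qquad
\rho:=\frac{(1-\gamma)^2}{\big(2\sqrt{\ln(4m)}+1\big)^2}.
$$

**Proof.** We use semidefinite duality [7]: if a semidefinite program is strictly feasible and has finite value, then its dual attains that value. The matrix $\mathrm{diag}(1,\epsilon,\dots,\epsilon)$ is strictly feasible for small $\epsilon>0$. Hence there are $y_0\in\Re$ and $\lambda_i\ge0$ with

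$$
S:=Q-y_0I_1+\sum_i\lambda_iQ_i\succeq0,\qquad \underline p=y_0-\sum_i\lambda_i .
$$

Put $W=(1;\hat x)^TS(1;\hat x)$ and $H=\sum_i\lambda_i(1-Y_i)$. Then $W$ is a sum of squares, $\mathrm E H\ge0$, and

$$q(\hat x)-\underline p=W+H .$$

Let $\delta=1-\gamma^2$, so that $\alpha_0^2\le\delta$ and $\rho\le\delta$. From $S_{11}\ge0$ we get $y_0\le\gamma^2\sum_i\lambda_i$, and therefore

$$-\underline p\ \ge\ \delta\sum_i\lambda_i\ \ge\ \max\{0,\delta H\}. \tag{4}$$

Let $F=q(\tilde x)-\underline p$, which is nonnegative because $\tilde x$ is feasible. By (2), $t=(\hat\alpha^\sigma)^2$ lies in $[\alpha_0^2,1]$. By (3),

$$F\ \ge\ t(W+H)+(1-t)(-\underline p).$$

We combine this with (4).

- If $H\ge0$, then $F\ge tW+tH+(1-t)\delta H\ge\alpha_0^2W+\delta H$.
- If $H<0$, then $F\ge(\alpha_0^2/t)F\ge\alpha_0^2(W+H)\ge\alpha_0^2W+\delta H$.

Lemma 2 and the inequality $\mathrm E(W\sqrt M)\le\sqrt{\mathrm E W\cdot\mathrm E(WM)}$ give

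$$\mathrm E\big(W(\sqrt M+1)^2\big)\le\big(2\sqrt{\ln(4m)}+1\big)^2\,\mathrm E W .$$

By Cauchy–Schwarz, as in Theorem 1, $\mathrm E(\alpha_0^2W)\ge\rho\,\mathrm E W$. Consequently

$$\mathrm E F\ \ge\ \rho\,\mathrm E W+\delta\,\mathrm E H\ \ge\ \rho\,\mathrm E(W+H)=\rho\,(\bar p-\underline p).\qquad ■$$

This implies [8, Theorem 4], whose denominator is the larger number $\big(2\sqrt{\ln(4mn\bar r)}+2\sqrt2\big)^2$. In the July 1998 manuscript, the last step of the case $y_0>0$ discards a negative term from a lower bound. The proof above covers both signs of $y_0$.
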